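# Indivisible flows in dynamic networks with aggregate arc capacities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a bridge network the capacity of an arc bounds the total load that is on the arc at any moment. Melkonian gave a linear program for the transshipment problem in such networks. We consider indivisible vehicles that may stop on arcs, where they count against the capacity, but may not wait at intermediate nodes. We show that if the linear program is feasible in time $T$, then the vehicles can be delivered in time $O(T)$ without exceeding any capacity. The constant is absolute, and the network and transit times are arbitrary. This gives an approximate max-flow min-cut theorem and a constant-factor algorithm for the quickest schedule, polynomial in the input size and the number of vehicles. If waiting at nodes is allowed, time $2T$ suffices. In both versions it is NP-hard to achieve a factor below $4/3$.

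*Keywords:* Network flows; Integrality gap; Approximation algorithms; Blocking

## 1. Introduction

A *bridge network* is a directed graph $G=(V,E)$ in which each arc $e$ has a transit time $\tau_e$ and can hold at most $u_e$ units at a time. We take $\tau_e$ and $u_e$ to be positive integers. Sources have integer supplies and sinks have integer demands, each adding up to $B$.

A *fractional flow* with time horizon $T$ meets the supplies and demands by sending nonnegative amounts along timed walks within $[0,T]$. If $x_{e,k}$ is the amount that enters $e$ at the integer time $k$, then it must satisfy

$$\sum_{k=\alpha}^{\alpha+\tau_e-1}x_{e,k}\le u_e\qquad\text{for every arc } e \text{ and every integer } \alpha. \tag{1}$$

Melkonian [12] introduced this model and formulated it as a linear program without storage at intermediate nodes. We let fractional flows use such storage, which only strengthens our upper bounds.

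The loads on real bridges are vehicles, which cannot be divided. A *schedule* gives each of $B$ unit vehicles a walk from a source to a sink, in accordance with the supplies and demands, and integer times for entering and leaving its arcs. It obeys three rules.

- A vehicle stays on arc $e$ for at least $\tau_e$ time units.
- At most $u_e$ vehicles, moving or stopped, are on $e$ at any moment.
- A vehicle enters its next arc at the moment it leaves the previous one.

Vehicles may wait at their sources. As in (1), one vehicle may enter an arc at the moment another leaves. A *schedule with parking* drops the third rule and lets vehicles wait at nodes. Every schedule of either kind gives a fractional flow with the same horizon.

Without parking, the bridges are the only storage inside the network. This is the situation on a railway divided into blocks, or in a plant without buffers between machines. In scheduling it is called blocking [11].

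The question of this paper is whether the linear program predicts what can be done with vehicles. For ordinary (highway) capacities it does so exactly, because the problem is a static flow problem in the time-expanded network [6]. Hoppe and Tardos [7] solved that problem in polynomial time. Melkonian observed that static flow techniques do not carry over to bridges. Dressler and Skutella [3] gave an approximation scheme for fractional bridge flows that relaxes the horizon and the capacities. Kinscherff and Hamacher [8] proved that the integer bridge problem is strongly NP-hard, and gave algorithms for special cases and a heuristic.

The closest rounding results come from packet routing. For unit transit times, Leighton, Maggs and Rao [9] obtain schedules within a constant factor of the natural lower bound, using queues of constant size. The extension to arc-dependent times by Feige and Scheideler [4] loses a doubly logarithmic factor and uses unlimited storage.

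Our main result is that **a fractional flow with horizon $T$ implies a schedule without parking with horizon at most $5000\,T$** (Theorem 2). All capacities are respected, including capacities equal to 1. We have not tried to optimize the constant. It does not depend on the network, the number of terminals or the spread of the transit times. We know of no earlier constant bound in this setting.

The proof restores the static flow technique. We place periodic gates at both ends of each bridge, and show that for suitable phases of the gates one maximum flow computation finds the schedule.

Section 2 solves the easier problem with parking and explains what goes wrong without it. Section 3 proves the main result. Section 4 gives lower bounds, and Section 5 derives the max-flow min-cut theorem.

## 2. Difficulties of rounding a bridge flow

Constraint (1) ties together different copies of an arc in the time-expanded network. When parking is allowed, we can remove this difficulty by discarding most of the copies.

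Keep a copy of $e$, with capacity $u_e$, only at the departure times $0,\tau_e,2\tau_e,\dots$. Join consecutive copies of each node by an uncapacitated arc, and attach supplies and demands in the usual way. We call the result the *ferry network*. Each group of vehicles leaves $e$ by the time the next group enters, so an integral flow in this network is a schedule with parking.

**Theorem 1** *If there is a fractional flow with horizon $T$, then a maximum flow in the ferry network gives a schedule with parking with horizon $2T$.*

**Proof:** Let all flow that entered $e$ at time $k$ enter it at time $\tau_e\lceil 2k/\tau_e\rceil$ instead. This time is at least $2k$, and the flow reaches the head of $e$ by time $2(k+\tau_e)$. Hence it is in time for its next arc, and it reaches its sink by time $2T$.

The departure at time $j\tau_e$ receives the flow with $(j-1)\tau_e<2k\le j\tau_e$. These are at most $\tau_e$ consecutive values of $k$, so by (1) it receives at most $u_e$ units. The ferry network therefore has a flow of value $B$, and hence an integral one. ∎

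Without parking this construction fails. A vehicle that waits for a long bridge must stand on the preceding bridge, which may be short and heavily used. Moreover, a thousand long bridges cannot all unload into one short bridge at the same instant. Their timetables have to be staggered, and staggering at one end of a bridge affects its other end.

There may also be many different scales of transit times. We cannot afford to lose a constant factor at each scale, or to reserve a fixed amount of room on a short bridge for each scale. The next section deals with these difficulties.

## 3. Solving the problem without parking by maximum flow

We may assume $u_e\le B$, since simple paths put at most $B$ units on any arc. Replace each arc by $u_e$ parallel arcs of capacity 1 and divide its flow equally among them. From now on all capacities are 1.

A *$T$-routing* assigns amounts $y_P\ge0$ to simple source-sink paths, meets the supplies and demands, and satisfies

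$$\sum_{e\in P}\tau_e\le T\ \text{ whenever } y_P>0,\qquad \tau_e\sum_{P\ni e}y_P\le T\ \text{ for every } e.$$

A fractional flow with horizon $T$ gives a $T$-routing when we forget its times and remove cycles from its walks. Indeed, the possible entry times $0,\dots,T-\tau_e$ are covered by $\lfloor T/\tau_e\rfloor$ of the windows in (1). This passage to a length-bounded static flow follows Fleischer and Skutella [5].

Fix a $T$-routing, with $T$ an integer. Let $w_e$ be $\tau_e$ rounded up to a power of two, and put

$$D=2T,\qquad \varepsilon=1/2200,\qquad L=D/\varepsilon,\qquad H=L+256D.$$

Then $H<5000\,T$. For each path in use and each arc we have

$$\sum_{e\in P}w_e\le D,\qquad \sum_{P\ni e}\frac{y_P}{L}\le\frac{\varepsilon}{w_e}. \tag{2}$$

### 3.1 The gate network

Each arc $e$ will receive a *phase* $c_e\in\mathbb Z_5$, which controls two gates.

- The *entry gate* is open at time $t$ if $t/w_e-c_e$ lies in $[0,2]$ modulo 5.
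- The *exit gate* is open at time $t$ if $t/w_e-c_e$ lies in $[3,5]$ modulo 5.

Both intervals include their endpoints. Thus each gate is open during two consecutive slots of length $w_e$ out of every five.

The *gate network* has a node $(e,j)$ of capacity 1 for each arc $e$ and each $j=0,\dots,H-1$. We call this node a *cell*. It represents being on $e$ during $[j,j+1)$. There is also one node for each source and each sink. The following arcs have infinite capacity:

- $(e,j-1)\to(e,j)$;
- $(a,j-1)\to(b,j)$, if the head of $a$ is the tail of $b$, and the exit gate of $a$ and the entry gate of $b$ are both open at time $j$;
- $s\to(e,j)$, if the source $s$ is the tail of $e$ and the entry gate is open at time $j$;
- $(e,j-1)\to s'$, if the sink $s'$ is the head of $e$ and the exit gate is open at time $j$.

Finally, a supersource $\Sigma$ is joined to each source, and each sink is joined to a supersink $\Delta$. The capacities of these arcs are the supplies and demands.

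If the entry gate of $e$ is open at time $j$ and its exit gate is open at time $j'>j$, then $j'-j\ge w_e\ge\tau_e$. Hence an integral flow of value $B$ in the gate network is a schedule without parking with horizon $H$. It remains to choose phases for which such a flow exists.

### 3.2 Choosing the phases

We use an imaginary steady flow to choose the phases and, later, to estimate cuts. It enters each path $P$ at rate $y_P/L$ during $[64D,\,64D+L]$, and spends exactly $128w_e$ time units on each arc $e$. It ignores the gates. By (2), it moves only during $[64D,\,H-64D]$.

A *transfer* $i$ consists of a path $P$ in use and two consecutive arcs $a,b$ of $P$. Its *rate* is $r_i=y_P/L$. The imaginary flow of $P$ passes from $a$ to $b$ during an interval

$$I_i=[o_i,\,o_i+L],\qquad 64D\le o_i\le192D.$$

Of the arcs $a,b$, the one with the larger $w$ is the *long* arc of the transfer, and the other is its *short* arc. In case of a tie, $a$ is long. The *long gate* is the gate of the long arc at the junction of $a$ and $b$.

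Transfers belong to the same *family* if they have the same short arc, use the same end of it, and have long arcs with the same value $w=W$. Note that $W\le D$.

Sort each family by $o_i$. Since $r_i\le\varepsilon/W$, we can cut the sorted list into consecutive *batches*, each of total rate between $80\varepsilon/W$ and $81\varepsilon/W$, followed by a *remainder* of total rate below $80\varepsilon/W$.

The next lemma uses the floating-variable argument of Beck and Fiala [1], with several colors as in Doerr and Srivastav [2].

**Lemma 1** *The phases can be chosen so that, for every batch and every $c\in\mathbb Z_5$, the transfers whose long arc has phase $c$ carry at least a fraction $\frac15-\frac1{40}$ of the rate of the batch.*

**Proof:** For an arc $g$ and a batch $\beta$, let $m_{g\beta}$ be the sum of $w_g r_i$ over the transfers in $\beta$ with long arc $g$. A path has at most two transfers involving $g$, so (2) gives $\sum_\beta m_{g\beta}\le2\varepsilon$.

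Start with variables $z_{gc}=1/5$, and maintain $z\ge 0$ and $\sum_c z_{gc}=1$. A variable is frozen once it equals 0 or 1. An arc is *floating* if it has an unfrozen variable, in which case it has at least two.

For each pair $(\beta,c)$ we keep the sum $\sum_g m_{g\beta}z_{gc}$ unchanged until the floating arcs contribute at most $2\varepsilon$ to it. Then we release the pair permanently.

Suppose that $N\ge1$ arcs are floating. Their total contribution to all these sums is at most $2\varepsilon N$, so fewer than $N$ pairs are unreleased. We thus have fewer than $2N$ equations in at least $2N$ unfrozen variables. Hence we can move, preserving the equations, until another variable freezes.

At the end each arc has a phase $c$ with $z_{gc}=1$. Each sum has lost at most $2\varepsilon$ since its release. This is at most $1/40$ of $\sum_g m_{g\beta}$, which is at least $80\varepsilon$. ∎

### 3.3 Cuts in the gate network

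Use the phases of Lemma 1, and consider any $\Sigma$–$\Delta$ cut of finite capacity. It consists of some supply and demand arcs and, for each arc $e$, some number $k_e$ of cells of $e$.

Delete the cut. For a terminal $s$, put $\chi(s)=1$ if $s$ can still be reached from $\Sigma$, and $\chi(s)=0$ otherwise. The cut contains the supply arc of each source with $\chi=0$ and the demand arc of each sink with $\chi=1$. If $s_P$ and $s'_P$ denote the first and last nodes of $P$, then the capacity of the cut is at least

$$B-Q+\sum_e k_e,\qquad\text{where } Q=\sum_P y_P\bigl(\chi(s_P)-\chi(s'_P)\bigr). \tag{3}$$

We will prove that $Q\le\sum_e k_e$.

Each cell is *deleted*, *reached* from $\Sigma$, or *unreached*; these classes are disjoint. No arc leads from a reached cell to an unreached cell. Define two subsets of the real line:

- $R_e$ is the union of $[H,\infty)$ and the intervals $[j,j+1)$ of the reached cells of $e$;
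- $U_e$ is the union of $(-\infty,0)$ and the intervals of the unreached cells of $e$.

Each bounded component of $R_e$ is immediately followed by a deleted cell. Each bounded component of $U_e$ is immediately preceded by one. So each of the two sets has at most $k_e$ bounded components.

Put $p_e(t)=1$ if the window $[t-64w_e,\,t+64w_e]$ lies in $R_e$, and $q_e(t)=1$ if it lies in $U_e$. Otherwise these functions are 0. Each of the sets $\{p_e=1\}$ and $\{q_e=1\}$ also has at most $k_e$ bounded components.

Follow a particle of the imaginary flow along $P=(e_1,\dots,e_n)$, and let it be on $e_l$ from time $t_{l-1}$ to time $t_l$. If $\chi(s_P)=1$, then $q_{e_1}(t_0)=0$, because the entry gate of $e_1$ opens within $5w_{e_1}$ of $t_0$. Similarly, $p_{e_n}(t_n)=1$ implies $\chi(s'_P)=1$. Therefore

$$
\begin{aligned}
\chi(s_P)-\chi(s'_P)&\le 1-q_{e_1}(t_0)-p_{e_n}(t_n)\\
&=\sum_{l=1}^{n}\bigl(1-q_{e_l}(t_{l-1})-p_{e_l}(t_l)\bigr)+\sum_{l=1}^{n-1}\bigl(p_{e_l}(t_l)+q_{e_{l+1}}(t_l)-1\bigr).
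\end{aligned}
$$

Integrate over $t_0\in[64D,64D+L]$, multiply by $y_P/L$, and sum over $P$. We obtain

$$Q\le Q_1+Q_2, \tag{4}$$

where $Q_1$ collects the terms of the arcs and $Q_2$ those of the transfers.

**Lemma 2** $\;Q_1\le257\,\varepsilon\sum_e k_e$.

**Proof:** The term $1-q_e(t)-p_e(t+128w_e)$ is at most 1. If it is positive, there are times

$$t'\in[t-64w_e,\,t+64w_e]\setminus U_e,\qquad t''\in[t+64w_e,\,t+192w_e]\setminus R_e.$$

The cell at $t'$ is reached or deleted, and the cell at $t''\ge t'$ is unreached or deleted. Hence some deleted cell of $e$ meets $[t',t'']$.

The times $t$ for which this happens have measure at most $(256w_e+1)k_e$. By (2), the rate of the imaginary flow into $e$ never exceeds $\varepsilon/w_e$. ∎

We turn to $Q_2$. A transfer $i$ from $a$ to $b$ involves the two functions $p_a$ and $q_b$. Write $S_i$ for the one that belongs to its long arc, and $F$ for the one that belongs to its short arc. The function $F$ depends only on the short arc and on which of its ends is used. The transfer contributes

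$$r_i\int_{I_i}\bigl(S_i(t)+F(t)-1\bigr)\,dt \tag{5}$$

to $Q_2$.

**Lemma 3** *Let $t\in I_i$ and $|t'-t|\le60W$. If $F(t')=1$ and the long gate of $i$ is open at time $t'$, then $S_i(t)=0$.*

**Proof:** Let $f$ be the short arc. The long gate is open on a closed interval of length $2W$ that contains $t'$ and whose endpoints are multiples of $w_f$. This interval contains three consecutive multiples of $w_f$, all within $2w_f$ of $t'$.

A gate of $f$ is closed at only two of any five consecutive multiples of $w_f$. So both gates at the junction are open at some integer time $j$ with $|j-t'|\le2w_f$. Since $|j-t|\le62D$, we have $0<j<H$, and the gate network contains the arc $(a,j-1)\to(b,j)$.

The times $j-1$ and $j$ are within $3w_f$ of $t'$ and within $63W$ of $t$. If $F(t')=S_i(t)=1$, then $(a,j-1)$ would be reached and $(b,j)$ unreached, which is impossible. ∎

The *core* of a batch is the intersection of the intervals $I_i$ of its transfers. The next lemma is the reason why nothing is lost from one scale to the next. Gates of neighboring phases overlap, and the overlap absorbs the imbalance left by Lemma 1.

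**Lemma 4** *For each batch, the sum of the integrals (5), restricted to the core, is at most 0.*

**Proof:** The core has length at least $L-128D\ge30W$. Cut it into intervals of lengths between $30W$ and $60W$, and consider one such interval $I$, of length $\lambda$. Let $J=\{t\in I:F(t)=1\}$, and let $\rho$ be the rate of the batch.

Within a batch, the times at which a long gate is open depend only on its phase. Call a phase *hit* if such a gate is open at some time in $J$, and let $h$ be the number of hit phases. By Lemma 3, $S_i$ vanishes on $I$ whenever the long arc of $i$ has a hit phase.

If $h=0$, then $F=0$ on $I$. If $h=5$, then all $S_i$ vanish on $I$. In both cases every integrand is nonpositive.

Now let $1\le h\le4$. Each of the $5-h$ phases that are not hit is open during two cyclically consecutive slots out of five. These phases form a nonempty proper subset of $\mathbb Z_5$, so together they cover at least $6-h$ slots. The set $J$ avoids these slots, and is thus confined to at most $h-1$ slots in each period of length $5W$. Hence

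$$|J|\le(h-1)W\Bigl(\frac{\lambda}{5W}+1\Bigr)\le\frac{(h-1)\lambda}{5}+3W.$$

By Lemma 1, the transfers with hit phases have total rate at least $h(\frac15-\frac1{40})\rho\ge(\frac h5-\frac1{10})\rho$. So the contribution of $I$ is at most

$$\rho|J|-\Bigl(\frac h5-\frac1{10}\Bigr)\rho\lambda\le\rho\Bigl(3W-\frac{\lambda}{10}\Bigr)\le0.\qquad∎$$

**Lemma 5** $\;Q_2\le1932\,\varepsilon\sum_e k_e$.

**Proof:** By Lemma 4, it suffices to count the remainders and the parts of batches outside their cores.

Consider one family. If the values $o_i$ in a batch range from $o^-$ to $o^+$, then its times outside the core lie in $[o^-,o^+)\cup(o^-+L,\,o^++L]$. These sets are disjoint for different batches, because the family was sorted and $L>128D$. So at any time we count at most one batch and the remainder, with total rate at most $161\varepsilon/W$.

The integrand in (5) is at most 1, and it is positive only if $F(t)=S_i(t)=1$. Suppose that $t$ lies in a component of $\{F=1\}$ longer than $3W$. A long gate stays closed for only $3W$ time units at a stretch. So this component contains a time within $4W$ of $t$ at which the gate is open, and Lemma 3 gives $S_i(t)=0$.

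Thus only components of length $\ell\le3W$ contribute positively, and each contributes at most $161\varepsilon\ell/W$.

Now fix a short arc $f$ and one of its ends. All the corresponding families share the same $F$, and there is at most one family for each power of two $W$. A component of length $\ell>0$ therefore contributes, over all scales together, at most

$$161\,\varepsilon\sum_{W\ge\ell/3}\frac{\ell}{W}\le161\,\varepsilon\cdot6=966\,\varepsilon.$$

There are at most $k_f$ bounded components for each of the two ends of $f$. ∎

**Theorem 2** *If there is a fractional flow with horizon $T$, or merely a $T$-routing, then there is a schedule without parking with horizon at most $5000\,T$.*

**Proof:** By (4) and Lemmas 2 and 5,

$$Q\le2189\,\varepsilon\sum_e k_e\le\sum_e k_e.$$

By (3), every cut of the gate network has capacity at least $B$. Hence the network has an integral flow of value $B$, which is a schedule with horizon $H<5000\,T$. ∎

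### 3.4 Running time

The ferry and gate networks have size proportional to $T$. A coarser unit of time, as in [5], removes this dependence.

**Theorem 3** *The least horizon of a schedule without parking can be approximated within an absolute constant factor. With parking it can be approximated within $2+\eta$, for any $\eta>0$. The algorithms output schedules and run in time polynomial in the input size and $B$, and in the second case $1/\eta$.*

**Proof:** First consider schedules without parking. Let $N=\max(|V|,B)$ and try $T=1,2,4,\dots$. For each $T$, take $\delta=\max(1,\lfloor T/N\rfloor)$ as the unit of time, round the transit times up to whole units, and put $T'=\lceil2T/\delta\rceil=O(N)$.

If $\delta=1$, nothing is rounded. Otherwise $N\le T/\delta$, and rounding adds at most $N$ units to the left side of each inequality in the definition of a routing. So a $T$-routing becomes a $T'$-routing.

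A $T'$-routing can be found, if one exists, by a linear program of polynomial size on the graph whose nodes are pairs (node of $G$, distance traveled). We decompose its solution into walks and remove cycles. Lemma 1 is constructive, and one maximum flow then gives a schedule with horizon at most $5000\,T'\delta=O(T)$. The first successful $T$ is at most twice the optimum.

With parking, take $\delta=\max(1,\lfloor\eta T/(2|V|B)\rfloor)$. Suppose that a schedule with horizon $T$ exists. We may assume that its walks are simple. Distribute the crossings of each arc $e$ among $u_e$ lanes so that crossings in one lane do not overlap.

Round the transit times up to multiples of $\delta$, keep the order of crossings for each vehicle and each lane, and start each crossing as early as possible. All times become multiples of $\delta$. A chain of precedences contains at most $|V|B$ crossings, so the horizon grows by at most $\eta T/2$. Theorem 1, applied in units of $\delta$, now finds a schedule with horizon at most $(2+\eta)T$ in a network of polynomial size.

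Thus each trial either produces such a schedule or shows that $T$ is below the optimum. Binary search completes the proof. ∎

## 4. Complexity of approximating the quickest schedule

Some constant loss is unavoidable. We give a reduction from the NP-complete problem below, adapting the dummy jobs of Lenstra, Shmoys and Tardos [10].

**3-DIMENSIONAL MATCHING**

*Instance:* Disjoint sets $X,Y,Z$ of size $n$, and a set $M\subseteq X\times Y\times Z$ in which every element occurs.

*Question:* Are there $n$ disjoint triples in $M$?

Fix a positive integer $K$. All arcs have capacity 1. For each triple we create a *middle arc* with transit time $2K$, and we attach the terminals as follows.

- Each $x\in X$ is a source with supply 1. It is joined to the tails of the middle arcs of its triples by arcs with transit time 1.
- Each $z\in Z$ that occurs in $d_z$ triples is a source with supply $d_z-1$. It is joined to the tails of their middle arcs by arcs with transit time $K$.
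- Each $y\in Y$ is a sink with demand 1. The heads of the middle arcs of its triples are joined to it by arcs with transit time $K$.
- One more sink has demand $|M|-n$. The head of every middle arc is joined to it by an arc with transit time 1.

**Theorem 4** *With or without parking, it is NP-hard to approximate the least horizon of a schedule within any constant factor below $4/3$. No factor below $4/3$ is possible in Theorem 1 or Theorem 2.*

**Proof:** We show that a matching gives a schedule with horizon $3K+1$, and that a schedule with horizon below $4K$ gives a matching.

Given a matching, send the vehicles of $X$ through its triples to $Y$. Send the vehicles of $Z$ through the remaining triples to the extra sink. No vehicle waits, and all arrive at time $3K+1$.

Conversely, suppose that the horizon is below $4K$. Then each middle arc is crossed at most once. There are $|M|$ vehicles, so each is crossed exactly once. A path from $Z$ to $Y$ takes time $4K$, so the demands of $Y$ are met by the vehicles of $X$. The vehicles of each $z\in Z$ leave exactly one of its triples unused. Hence the triples used by the vehicles of $X$ form a matching. Since $4K/(3K+1)\to4/3$, the first statement follows.

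For the second statement, index each of $X,Y,Z$ by $\{0,1\}$ and take the four triples with even index sum. No two of them are disjoint, so every schedule needs time at least $4K$. On the other hand, send through each triple half a unit from $X$ to $Y$ and half a unit from $Z$ to the extra sink. This is a fractional flow without storage with horizon $3K+1$. ∎

## 5. Concluding remarks

### 5.1 The highway heuristic and the minimum cut

Melkonian [12] suggested replacing each bridge by a highway arc of capacity $u_e/\tau_e$. Theorem 2 shows that these capacities determine, up to a constant factor, the throughput for indivisible vehicles without parking.

**Corollary 1** *In a bridge network with one source and one sink, let $\mu$ be the value of a minimum cut for the capacities $u_e/\tau_e$. Let $N(T)$ be the largest number of vehicles that a schedule without parking delivers by time $T$. Then*

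$$\frac{\mu}{5000}\le\liminf_{T\to\infty}\frac{N(T)}{T}\le\limsup_{T\to\infty}\frac{N(T)}{T}\le\mu .$$

**Proof:** Arc $e$ is crossed at most $u_eT/\tau_e$ times by time $T$, which gives the upper bound. For the lower bound, decompose a static maximum flow into simple paths and scale it to total value $\lfloor\mu T\rfloor$. For $T\ge\sum_e\tau_e$ this gives a $T$-routing, so $N(5000\,T)\ge\lfloor\mu T\rfloor$. ∎

The value $\mu$ itself is not always attained. Take an arc with transit time 1, followed by three parallel arcs with transit times 2, 3 and 6, all of capacity 1. Then $\mu=1$. Suppose that a vehicle left the first arc at each of 12 consecutive times. Every six consecutive departures would have to use the parallel arcs exactly three times, twice and once, so the pattern would have period 6. The first two parallel arcs would then use a residue class modulo 2 and a residue class modulo 3, and such classes intersect. So the throughput is at most $11/12$.

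### 5.2 Open questions

The best factor lies between $4/3$ and 2 in Theorem 1, and between $4/3$ and 5000 in Theorem 2. We do not know either value.

Our schedules use the freedom to stop on a bridge. We have not proved a constant bound for vehicles that may neither park nor stop, that is, for integer solutions of Melkonian's linear program exactly as it is written. Whether such a bound holds remains open.
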